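\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\Hyp}[1]{\textbf{H}\ref{#1}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mtt}{\mathtt{m}}
\newcommand{\Ltt}{\mathtt{L}}
\newcommand{\Mtt}{\mathtt{M}}
\newcommand{\Ktt}{\mathtt{K}}
\newcommand{\Bs}{\mathtt{B}^\star}
\newcommand{\ts}{\theta^\star}
\newcommand{\bg}{\bar\gamma}
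\newcommand{\gauss}{\mathrm{N}(0,\mathrm{I}_d)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\qlsd}{\texttt{QLSD}}
\newcommand{\qlsds}{\texttt{QLSD}$^\star$}
\newcommand{\qlsdpp}{\texttt{QLSD}$^{++}$}

\title{A Short Proof of the Wasserstein Bound for\\
Quantised Langevin Stochastic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian federated learning asks for samples from a posterior distribution
whose factors are held by different clients. Quantised Langevin Stochastic
Dynamics (\qlsd), due to Vono, Plassier, Durmus, Dieuleveut and Moulines,
produces approximate samples from compressed stochastic gradients sent by a
random subset of the clients. Its main guarantee is a non-asymptotic
Wasserstein bound, originally proved by coupling the algorithm with the
Langevin diffusion and estimating the moments of both processes. We give a
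proof that needs neither stochastic calculus nor a moment recursion for the
iterates. One step of the algorithm is compared with a Hamiltonian trajectory,
and a contraction follows by expanding a square. Under the same assumptions,
the resulting bound allows larger step sizes, has a smaller bias, and drops one
of the three original terms. The argument also gives bounds for the two
variance-reduced versions of the algorithm.
\end{abstract}

\section{INTRODUCTION}

In federated learning \citep{mcmahan}, a server fits a model to data that never
leave the clients who own them. Messages to the server must be short, clients
are often unavailable, and their datasets may differ widely. \citet{vono}
designed \qlsd{} for posterior sampling under these constraints. It combines
stochastic gradient Langevin dynamics (\texttt{SGLD}) \citep{welling} with
unbiased compression \citep{alistarh}. Their main result, Theorem~1 of their
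paper, bounds the Wasserstein distance between the law of the $k$-th iterate
and a smooth, strongly log-concave posterior.

That proof has several stages. The variance of the aggregated gradient is
bounded in terms of the distance to the posterior mode. A first recursion
controls this distance along the chain. A second recursion compares the chain
with a stationary Langevin diffusion, using two estimates for the diffusion
from \citet{dm}. The solution of the first recursion is then fed into the
second.

\begin{table}[ht]
\caption{Approaches to Wasserstein bounds for Langevin algorithms with noisy
gradients.}
\label{table:overview}
\medskip
\centering\small
\begin{tabular}{lll}
\toprule
Reference & Main tool & Stochastic gradients\\
\midrule
\citet{dk19} & Langevin diffusion & bounded variance\\
\citet{dmm} & Wasserstein gradient flows & bounded variance or co-coercive\\
\citet{vono} & Langevin diffusion & co-coercive, then compressed\\
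\citet{dk26} & Langevin diffusion & fixed-point control variates\\
\citet{paulin} & bias of the exact-gradient chain & mean-square Lipschitz\\
This work & Hamiltonian ODE & co-coercive, then compressed\\
\bottomrule
\end{tabular}
\end{table}

We know of no other proof of this theorem. Later analyses of federated Langevin
methods concern other algorithms \citep{sun,plassier,elf}. The closest
arguments in the serial setting are listed in Table~\ref{table:overview}, and
two recent ones are short. \citet{dk26} sharpen the bound of \citet{dmm} by
means of three lemmas, the first of which rests on a coupling with the
diffusion. \citet{paulin} compare the invariant law of \texttt{SGLD} with that
of the exact-gradient chain, and then invoke the bias estimate of
\citet{pedrotti}. They assume a $C^2$ potential and a gradient error that is
Lipschitz in mean square, a property that compression need not preserve.

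Our proof rests on two observations. First, a Hamiltonian trajectory run for
time $\sqrt{2\gamma}$ leaves the posterior invariant. By Taylor's formula, it
is a Langevin step of size $\gamma$ whose gradient is averaged over a point $Y$
of the trajectory, and $Y$ is itself distributed according to the posterior.
Second, if the current iterate $\theta$ is compared with $Y$, then the
contraction, the discretisation error and the gradient noise can all be
expressed through the single quantity
$\ps{\theta-Y}{\nabla U(\theta)-\nabla U(Y)}$, where $U$ is the potential. One
scalar recursion therefore suffices.

The ingredients have precedents. It is classical that a Langevin step is one
leapfrog step \citep{neal}, and coupling with the exact flow is standard for
unadjusted Hamiltonian Monte Carlo \citep{mangoubi,chen}. Writing an integral
as an evaluation at a random time is the device behind the randomised midpoint
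method \citep{shen}. Moving the gradient variance to a reference point by the
triangle inequality is usual in stochastic optimisation \citep{gower}, and
\citet{paulin} do so with a stationary reference point, as we will. What we add
is their combination around the point $Y$.

\paragraph{Contributions}
(1) We prove Theorem~1 of \citet{vono} under its original assumptions. The
whole proof is in Sections~\ref{sec:variance}--\ref{sec:end}. Its outside
inputs are three textbook facts: optimal couplings exist, the gradient of a
smooth convex function is co-coercive, and Hamiltonian flows preserve volume.
(2) Our explicit bound implies the original one term by term, and saves a
factor of the condition number in both dimension-dependent terms of the bias.
(3) As by-products, we obtain bounds for the variance-reduced algorithms
\qlsds{} and \qlsdpp.

\paragraph{Notations and Conventions}
We write $[n]=\{1,\dots,n\}$, and $\Var(\xi)=\E\norm{\xi-\E\xi}^2$ for a random
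vector $\xi$, the norm being Euclidean. Probability measures on $\Rd$ with a
finite second moment form the set $\mathcal P_2(\Rd)$. For two such measures,
$W_2^2(\mu,\nu)$ is the infimum of $\E\norm{\xi-\xi'}^2$ over all pairs with
$\xi\sim\mu$ and $\xi'\sim\nu$. The infimum is attained
\citep[Theorem~4.1]{villani}, and a minimising pair is an optimal coupling.

\section{QUANTISED LANGEVIN STOCHASTIC DYNAMICS}

We recall the sampling problem and the three algorithms of \citet{vono}.

\paragraph{Problem Statement}
Each of $b$ clients holds a potential $U_i:\Rd\to\mathbb R$. The target is the
probability measure $\pi$ with density proportional to $\mathrm e^{-U}$, where
$U=\sum_{i=1}^bU_i$.

\paragraph{The Algorithm}
In each round, a random set $\mathcal A\subset[b]$ of clients is active. An
active client $i$ evaluates a random oracle $H_i:\Rd\to\Rd$ and applies a
random compression operator $\mathscr C_i:\Rd\to\Rd$ to the result. The server
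then computes
\begin{equation}\label{eq:qlsd}
\theta_{k+1}=\theta_k-\gamma G_{k+1}(\theta_k)+\sqrt{2\gamma}\,Z_{k+1},
\qquad
G(\theta)=\sum_{i\in\mathcal A}p_i^{-1}\mathscr C_i(H_i(\theta)).
\end{equation}
Here $\gamma>0$ is the step size, $p_i$ is the probability that $i$ is active,
the $G_k$ are copies of $G$, and $Z_k\sim\gauss$. The starting point, oracles,
compression operators, participation indicators and Gaussian vectors are
mutually independent, across both clients and rounds. Random maps are jointly
measurable. Let $Q_\gamma$ be the Markov kernel of \eqref{eq:qlsd}.

This is the kernel analysed in \citet[Section~S1]{vono}. Their pseudocode shows
the weight $b/|\mathcal A|$ in place of $1/p_i$, and
Remark~\ref{rem:weights} covers that version too.

\paragraph{Variance-Reduced Alternatives}
Suppose that $U_i=\sum_{j=1}^{N_i}U_{i,j}$, and let $\ts$ minimise $U$. Let
$\mathcal S_i$ be a uniform random subset of $[N_i]$ of size $n_i\ge1$, drawn
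afresh in each round. \qlsds{} is \eqref{eq:qlsd} with the oracles
\begin{equation}\label{eq:star}
H_i^\star(\theta)=\frac{N_i}{n_i}\sum_{j\in\mathcal S_i}
[\nabla U_{i,j}(\theta)-\nabla U_{i,j}(\ts)].
\end{equation}
\qlsdpp{} refreshes its control variate every $l\ge1$ rounds and keeps a memory
$\eta^i_k\in\Rd$ on each client, updated at a rate $\alpha>0$. With
$k'=l\lfloor k/l\rfloor$, its iteration reads
\begin{equation}\label{eq:pp}
\begin{aligned}
H^i_k&=H_i^\star(\theta_k)-H_i^\star(\theta_{k'})+\nabla U_i(\theta_{k'}),
&u^i_k&=\mathbf 1_{\mathcal A}(i)\,\mathscr C_i(H^i_k-\eta^i_k),\\
\theta_{k+1}&=\theta_k-\gamma\textstyle\sum_{i=1}^b(\eta^i_k+u^i_k/p_i)
+\sqrt{2\gamma}\,Z_{k+1},\quad
&\eta^i_{k+1}&=\eta^i_k+\alpha u^i_k.
\end{aligned}
\end{equation}
The point $\ts$ cancels from $H^i_k$, so it need not be known.

\section{THEORETICAL ANALYSIS}

We state the results here and prove them in the Supplementary Material. The
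assumptions are those of \citet{vono}, in the general form of their Section~S1,
which lets the compression level and the participation probability depend on
the client. Put
\[
D_i(\theta,y)=\ps{\theta-y}{\nabla U_i(\theta)-\nabla U_i(y)},\qquad
D(\theta,y)=\ps{\theta-y}{\nabla U(\theta)-\nabla U(y)},
\]
so that $D=\sum_iD_i$.

\begin{assumption}\label{h:U}
The $U_i$ are continuously differentiable, $U$ is $\mtt$-strongly convex with
$\mtt>0$, and $\nabla U$ is $\Ltt$-Lipschitz.
\end{assumption}
Under \Hyp{h:U}, the minimiser $\ts$ is unique, $\pi\in\mathcal P_2(\Rd)$,
$\mtt\le\Ltt$, and for all $\theta,y\in\Rd$,
\begin{equation}\label{eq:convex}
\mtt\norm{\theta-y}^2\le D(\theta,y),\qquad
\norm{\nabla U(\theta)-\nabla U(y)}^2\le\Ltt D(\theta,y).
\end{equation}
The second inequality is co-coercivity \citep[Theorem~2.1.5]{nesterov}.

\begin{assumption}\label{h:C}
For each $i\in[b]$ there is $\omega_i\ge0$ such that $\E\,\mathscr C_i(v)=v$
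and $\E\norm{\mathscr C_i(v)-v}^2\le\omega_i\norm v^2$ for all $v\in\Rd$.
\end{assumption}

\paragraph{Non-Asymptotic Analysis for \qlsd}
Two further assumptions describe the oracles and the active set. An individual
oracle may be biased.

\begin{assumption}\label{h:H}
There are constants $\Mtt_i>0$ and $\sigma_\star,\Bs\ge0$ such that, for all
$i\in[b]$ and $\theta,y\in\Rd$,
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\sum_{j=1}^b\E H_j(\theta)=\nabla U(\theta)$;
\item $\E\norm{H_i(\theta)-H_i(y)}^2\le\Mtt_iD_i(\theta,y)$;
\item $\E\norm{H_i(\ts)}^2\le\Bs/b$ and
$\E\norm{\sum_{j=1}^bH_j(\ts)}^2\le\sigma_\star^2$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{h:A}
The events $\{i\in\mathcal A\}$, $i\in[b]$, are independent and have
probabilities $p_i\in(0,1]$.
\end{assumption}

These parameters enter the bound only through
\begin{equation}\label{eq:constants}
c_i=\frac{1+\omega_i}{p_i},\qquad
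\Ktt=\max_{i\in[b]}c_i\Mtt_i,\qquad
\tau^2=\sigma_\star^2+\frac{\Bs}{b}\sum_{i=1}^b(c_i-1).
\end{equation}

\begin{theorem}\label{thm:main}
Assume \Hyp{h:U}--\Hyp{h:A}, and let $0<\gamma\le1/(\Ltt+2\Ktt)$. For all
$\mu\in\mathcal P_2(\Rd)$ and $k\in\N$,
\[
W_2^2(\mu Q_\gamma^k,\pi)\le(1-3\gamma\mtt/4)^k\,W_2^2(\mu,\pi)+\gamma B,
\qquad
B=\frac{2\Ltt d}{\mtt}+\frac{4\tau^2}{\mtt}+\frac{8\Ktt d}{\mtt}.
\]
\end{theorem}

In the notation \eqref{eq:constants}, Theorem~1 of \citet{vono}, with the
explicit constants of their Section~S1, states the following. If
$0<\gamma\le\bg\le\min\{2/[5(\mtt+\Ltt)],\,1/(\mtt+\Ltt+2\Ktt),\,1/(10\mtt)\}$,
then
\[
W_2^2(\mu Q_\gamma^k,\pi)\le(1-\gamma\mtt/2)^kW_2^2(\mu,\pi)+\gamma B_{\bg}
+2\Ltt\Ktt\gamma^2k(1-\gamma\mtt/2)^{k-1}\int\norm{\theta-\ts}^2\mu(\dd\theta),
\]
where
\[
B_{\bg}=\frac{2\Ltt^2d}{\mtt}\Big(\frac1\mtt+5\bg\Big)
\Big(1+\frac{\bg\Ltt^2}{2\mtt}+\frac{\bg^2\Ltt^2}{12}\Big)
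+\frac{4\tau^2}{\mtt}+\frac{8\Ltt\Ktt(d+\bg\tau^2)}{\mtt^2}.
\]
Theorem~\ref{thm:main} implies this statement. Our range of step sizes contains
theirs, and our contraction factor is smaller. The first and third terms of
$B_{\bg}$ are at least $\Ltt/\mtt\ge1$ times those of $B$, and the middle terms
agree. Finally, their term containing the integral is non-negative.

\paragraph{Non-Asymptotic Analysis for Variance-Reduced Alternatives}
In the finite-sum setting, the following condition takes the place of
\Hyp{h:H}.

\begin{assumption}\label{h:sum}
The $U_{i,j}$ are continuously differentiable, and there is $\bar\Mtt>0$ such
that, for all $i$, $j$ and $\theta,y\in\Rd$,
\[
\norm{\nabla U_{i,j}(\theta)-\nabla U_{i,j}(y)}^2\le
\bar\Mtt\ps{\theta-y}{\nabla U_{i,j}(\theta)-\nabla U_{i,j}(y)}.
\]
\end{assumption}
Set $\Ktt_\star=\bar\Mtt\max_ic_iN_i$. In the next two statements, $\mu_k$ is
the law of the $k$-th iterate and $\mu_0\in\mathcal P_2(\Rd)$.

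\begin{theorem}\label{thm:star}
Assume \Hyp{h:U}, \Hyp{h:C}, \Hyp{h:A} and \Hyp{h:sum}, and let
$0<\gamma\le1/(\Ltt+2\Ktt_\star)$. For all $k\in\N$, \qlsds{} satisfies
\[
W_2^2(\mu_k,\pi)\le(1-3\gamma\mtt/4)^k\,W_2^2(\mu_0,\pi)
+\gamma d(2\Ltt+8\Ktt_\star)/\mtt.
\]
\end{theorem}

\begin{theorem}\label{thm:pp}
Assume \Hyp{h:U}, \Hyp{h:C}, \Hyp{h:A} and \Hyp{h:sum}, with $p_i=p$ and
$\omega_i=\omega$ for all $i$. Fix $\eta^1_0,\dots,\eta^b_0\in\Rd$ and
$0<\alpha\le1/(1+\omega)$, and let
$0<\gamma\le\min\{1/(\Ltt+72l\Ktt_\star),\,\alpha p/\mtt,\,1/(l\mtt)\}$.
For all $k\in\N$, \qlsdpp{} satisfies
\begin{multline*}
W_2^2(\mu_k,\pi)\le(1-\gamma\mtt/2)^k\Big[W_2^2(\mu_0,\pi)
+\frac{4(1+\omega)\gamma^2}{\alpha p^2}
\sum_{i=1}^b\norm{\eta^i_0-\nabla U_i(\ts)}^2\Big]\\
+\gamma d(3\Ltt+96\Ktt_\star)/\mtt.
\end{multline*}
\end{theorem}

As in Theorems~2 and~3 of \citet{vono}, neither bias involves the heterogeneity
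$\sum_i\norm{\nabla U_i(\ts)}^2$. For these two by-products we do not claim a
term-by-term improvement. The original constants track the minibatch sizes,
while ours are uniform in them. The original bound for \qlsdpp{} also has the
heterogeneity term decay at least as fast as $(1-\alpha)^k$.
Remark~\ref{rem:rate} explains why ours does not.

\section{CONCLUSION}

The convergence theorem for \qlsd{} follows from a triangle inequality for the
gradient noise and a one-step comparison with a Hamiltonian trajectory. The
comparison applies to any conditionally unbiased gradient estimator with finite
variance. We have aimed at a short proof and do not claim that the bias is
optimal. Sharper estimates are known for exact gradients \citep{dk26,pedrotti}
and under further conditions on the noise \citep{paulin}.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
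\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\section{PROOF OF THEOREM \ref{thm:main}}

\subsection{Variance of the aggregated gradient}\label{sec:variance}

Let $V(\theta)=\Var(G(\theta))$. \citet{vono} bound $V(\theta)$ by comparing
$\theta$ with $\ts$. Since \Hyp{h:H}(ii) holds for every pair of points, we may
pass through an arbitrary intermediate point $y$.

\begin{lemma}\label{lem:variance}
Assume \Hyp{h:U}--\Hyp{h:A}. For all $\theta,y\in\Rd$, we have
$\E G(\theta)=\nabla U(\theta)$ and
\[
V(\theta)\le2\Ktt D(\theta,y)+6\Ktt D(y,\ts)+3\tau^2.
\]
\end{lemma}

\begin{proof}
For a tuple $\xi=(\xi_1,\dots,\xi_b)$ of square-integrable random vectors, set
\[
\norm{\xi}_c^2=\sum_i\big[c_i\E\norm{\xi_i}^2-\norm{\E\xi_i}^2\big]
=\sum_i\big[(c_i-1)\E\norm{\xi_i}^2+\Var(\xi_i)\big].
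\]
This quadratic form is non-negative because $c_i\ge1$, so $\norm\cdot_c$ is a
seminorm. The summands
$\mathbf 1_{\mathcal A}(i)p_i^{-1}\mathscr C_i(H_i(\theta))$ of $G(\theta)$ are
independent. By \Hyp{h:C} and \Hyp{h:A}, the $i$-th has mean $\E H_i(\theta)$
and second moment at most $c_i\E\norm{H_i(\theta)}^2$. Hence
$\E G(\theta)=\nabla U(\theta)$ and, with $H=(H_1,\dots,H_b)$,
\begin{equation}\label{eq:seminorm}
V(\theta)\le\norm{H(\theta)}_c^2.
\end{equation}
By \Hyp{h:H}(ii), each $D_i$ is non-negative and
$\norm{H(x)-H(x')}_c^2\le\sum_ic_i\Mtt_iD_i(x,x')\le\Ktt D(x,x')$ for all
$x,x'$. By independence, $\sum_i\Var(H_i(\ts))=\Var(\sum_iH_i(\ts))$, so
\Hyp{h:H}(iii) gives $\norm{H(\ts)}_c\le\tau$. The triangle inequality now
yields
\[
\sqrt{V(\theta)}\le\sqrt{\Ktt D(\theta,y)}+\sqrt{\Ktt D(y,\ts)}+\tau.
\]
Square this and apply the Cauchy--Schwarz inequality with
$\frac12+\frac16+\frac13=1$.
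\end{proof}

\subsection{Quantitative bound for one step}

The next inequality uses nothing about the gradient estimator except that it is
unbiased and square-integrable.

\begin{proposition}\label{prop:step}
Assume \Hyp{h:U} and let $\gamma>0$. Let $\theta$ and $g$ be square-integrable
random vectors with $\E[g\mid\theta]=\nabla U(\theta)$, and let $Z\sim\gauss$
be independent of $(\theta,g)$. Write $\mu$ and $\mu^+$ for the laws of
$\theta$ and $\theta^+=\theta-\gamma g+\sqrt{2\gamma}Z$. Then, on an enlarged
probability space, there is $Y\sim\pi$ such that
\[
W_2^2(\mu^+,\pi)\le W_2^2(\mu,\pi)
-\gamma\big(\tfrac74-\gamma\Ltt\big)\E D(\theta,Y)
+\tfrac43\gamma^2\Ltt d+\gamma^2\E\norm{g-\nabla U(\theta)}^2.
\]
\end{proposition}

\begin{proof}
Set $h=\sqrt{2\gamma}$. Using randomness independent of $(\theta,g,Z)$, draw
$X$ given $\theta$ so that $(\theta,X)$ is an optimal coupling of $\mu$ and
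$\pi$. Independently of all this, draw a time $T$ with density $(h-t)/\gamma$
on $[0,h]$. Note that $\E T^2=h^4/(12\gamma)=\gamma/3$. Solve
\[
\ddot q_t=-\nabla U(q_t),\qquad q_0=X,\qquad\dot q_0=Z,
\]
and put $Y=q_T$. Conservation of energy and of volume (Lemma~\ref{lem:flow}
below) gives $(q_t,\dot q_t)\sim\pi\otimes\gauss$ for every $t$. Thus $q_h$ and
$Y$ both have law $\pi$. Also
$\E\norm{q_t-X}^2\le t\int_0^t\E\norm{\dot q_s}^2\dd s=t^2d$, whence
\begin{equation}\label{eq:move}
\E\norm{Y-X}^2\le\gamma d/3.
\end{equation}

Taylor's formula reads $q_h=X+hZ-\int_0^h(h-t)\nabla U(q_t)\,\dd t$. The
Gaussian term therefore cancels from $\theta^+-q_h$, which is the average over
$T$ of $\theta-X-\gamma(g-\nabla U(Y))$. Put
$\delta=\nabla U(\theta)-\nabla U(Y)$. By Jensen's inequality, and because
$g-\nabla U(\theta)$ has mean zero given $(\theta,X,Y)$,
\begin{equation}\label{eq:jensen}
W_2^2(\mu^+,\pi)\le\E\norm{\theta^+-q_h}^2
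\le\E\norm{\theta-X-\gamma\delta}^2+\gamma^2\E\norm{g-\nabla U(\theta)}^2.
\end{equation}
Expand the first square on the right. Using
$2\ps{X-Y}{\delta}\le4\Ltt\norm{X-Y}^2+\norm\delta^2/(4\Ltt)$, and then
$\norm\delta^2\le\Ltt D(\theta,Y)$ from \eqref{eq:convex}, we get
\begin{align*}
\norm{\theta-X-\gamma\delta}^2
&=\norm{\theta-X}^2-2\gamma D(\theta,Y)+2\gamma\ps{X-Y}{\delta}
+\gamma^2\norm\delta^2\\
&\le\norm{\theta-X}^2-\gamma\big(\tfrac74-\gamma\Ltt\big)D(\theta,Y)
+4\gamma\Ltt\norm{X-Y}^2.
\end{align*}
Insert this in \eqref{eq:jensen}, and use \eqref{eq:move} and
$\E\norm{\theta-X}^2=W_2^2(\mu,\pi)$.
\end{proof}

\subsubsection{Supporting lemma}

The invariance used above is the classical fact behind Hamiltonian Monte Carlo.
We include the argument to show that it needs no second derivative of $U$.

\begin{lemma}\label{lem:flow}
Under \Hyp{h:U}, the flow $\Phi_t$ of $\dot q=v$, $\dot v=-\nabla U(q)$
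preserves $\pi\otimes\gauss$.
\end{lemma}

\begin{proof}
The vector field is Lipschitz, so the flow exists for all times. The energy
$U(q)+\norm v^2/2$ has zero derivative along trajectories, and the density of
$\pi\otimes\gauss$ is a function of the energy. It remains to see that $\Phi_t$
preserves Lebesgue measure. For smooth $U$ this is Liouville's theorem: the
flow of a smooth divergence-free field preserves volume
\citep[Section~16]{arnold}. In general, mollify $U$. The mollified gradients
are $\Ltt$-Lipschitz and converge uniformly to $\nabla U$. By Gr\"onwall's
lemma, their flows at times $\pm t$ converge uniformly to $\Phi_{\pm t}$. The
identity $\int f\circ\Phi_t=\int f$, for continuous compactly supported $f$,
therefore passes to the limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:end}

Let $w_k=W_2^2(\mu Q_\gamma^k,\pi)$. By Lemma~\ref{lem:variance}, $V$ grows at
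most quadratically, so $\theta_k$ and $G_{k+1}(\theta_k)$ are square-integrable
for every $k$. Apply Proposition~\ref{prop:step} to this pair, and set
$\Delta_k=\E D(\theta_k,Y)$. Since $Y\sim\pi$,
\begin{equation}\label{eq:two}
\Delta_k\ge\mtt\,\E\norm{\theta_k-Y}^2\ge\mtt w_k,\qquad
\E D(Y,\ts)=\int\ps{y-\ts}{\nabla U(y)}\,\pi(\dd y)=d.
\end{equation}
The last equality is an integration by parts, justified by the Gaussian decay
of $\mathrm e^{-U}$. Lemma~\ref{lem:variance} holds for every pair of points,
so we may evaluate it at $(\theta_k,Y)$ to obtain
\[
\E\norm{G_{k+1}(\theta_k)-\nabla U(\theta_k)}^2=\E V(\theta_k)
\le2\Ktt\Delta_k+6\Ktt d+3\tau^2.
\]
As $\gamma(\Ltt+2\Ktt)\le1$, the proposition gives
\begin{align*}
w_{k+1}&\le w_k-\gamma\big(\tfrac74-\gamma(\Ltt+2\Ktt)\big)\Delta_k
+\gamma^2\big(\tfrac43\Ltt d+6\Ktt d+3\tau^2\big)\\
&\le\big(1-\tfrac34\gamma\mtt\big)w_k+\tfrac34\gamma\mtt\cdot\gamma B.
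\end{align*}
Since $\gamma\mtt\le1$, induction yields
$w_k\le(1-\frac34\gamma\mtt)^kw_0+\gamma B$. \qed

\begin{remark}[The weights $b/|\mathcal A|$]\label{rem:weights}
Let $p_i=p$ and $g_i=\mathscr C_i(H_i(\theta))$, and take
$G(\theta)=(b/|\mathcal A|)\sum_{i\in\mathcal A}g_i$. For this to be defined,
discard the rounds in which $\mathcal A$ is empty. Given $|\mathcal A|=n$ and
the $g_i$, we are sampling without replacement, so $G(\theta)$ has mean
$\sum_ig_i$ and variance at most $(b/n)\sum_i\norm{g_i}^2$. For $N$ binomial
with parameters $(b,p)$,
\[
\E[b/N\mid N\ge1]\le\E[2b/(N+1)\mid N\ge1]\le\E[2b/(N+1)]\le2/p.
\]
Hence $V(\theta)\le\sum_i[(2/p)\E\norm{g_i}^2+\Var(g_i)]$, which gives
\eqref{eq:seminorm} with $c_i=3(1+\omega_i)/p$. The rest of the proof is
unchanged, so Theorem~\ref{thm:main} holds for this version with these $c_i$ in
\eqref{eq:constants}.
\end{remark}

\section{PROOF OF THEOREM \ref{thm:star}}

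The oracles \eqref{eq:star} satisfy $\sum_i\E H^\star_i(\theta)=\nabla U(\theta)$
and $H_i^\star(\ts)=0$. The Cauchy--Schwarz inequality over the minibatch,
followed by \Hyp{h:sum}, gives
\begin{equation}\label{eq:batch}
\E\norm{H_i^\star(\theta)-H_i^\star(y)}^2
\le N_i\sum_{j=1}^{N_i}\norm{\nabla U_{i,j}(\theta)-\nabla U_{i,j}(y)}^2
\le N_i\bar\Mtt D_i(\theta,y).
\end{equation}
So \Hyp{h:H} holds with $\Mtt_i=N_i\bar\Mtt$ and $\sigma_\star=\Bs=0$, and
Theorem~\ref{thm:main} applies. \qed

\section{PROOF OF THEOREM \ref{thm:pp}}

We treat the memory as \citet{horvath} and \citet{vono} do, but add it directly
to the squared Wasserstein distance. Put $c=(1+\omega)/p$, $\beta=\alpha p$,
$\rho=1-\gamma\mtt/2$, $a_i=\nabla U_i(\ts)$, and
\[
w_k=W_2^2(\mu_k,\pi),\qquad
e_k=\sum_i\E\norm{H^i_k-a_i}^2,\qquad
r_k=\sum_i\E\norm{\eta^i_k-a_i}^2.
\]
These are finite, by induction on $k$. Given the past, the summands of
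$g_k=\sum_i(\eta^i_k+u^i_k/p)$ in \eqref{eq:pp} are independent with means
$\nabla U_i(\theta_k)$. Hence
$\E\norm{g_k-\nabla U(\theta_k)}^2\le c\sum_i\E\norm{H^i_k-\eta^i_k}^2
\le2c(e_k+r_k)$. Proposition~\ref{prop:step} provides $Y_k\sim\pi$ such that,
with $\Delta_k=\E D(\theta_k,Y_k)\ge\mtt w_k$,
\begin{equation}\label{eq:w}
w_{k+1}\le\rho w_k-\gamma\big(\tfrac54-\gamma\Ltt\big)\Delta_k
+\tfrac43\gamma^2\Ltt d+2c\gamma^2(e_k+r_k).
\end{equation}

To bound $e_k$, note that $H^i_k-a_i$ is $H_i^\star(\theta_k)$ minus the
conditionally centred version of $H_i^\star(\theta_{k'})$. By \eqref{eq:batch},
$c\sum_i\E\norm{H^\star_i(\theta)}^2\le2\Ktt_\star[D(\theta,y)+D(y,\ts)]$ for
all $\theta,y\in\Rd$. Evaluating this at $(\theta_k,Y_k)$ and
$(\theta_{k'},Y_{k'})$, and using \eqref{eq:two}, we find
\begin{equation}\label{eq:e}
ce_k\le4\Ktt_\star(\Delta_k+\Delta_{k'}+2d).
\end{equation}
To bound $r_k$, use \Hyp{h:C} and $\alpha(1+\omega)\le1$ to write
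\begin{align*}
\E\norm{\eta^i_{k+1}-a_i}^2
&\le\E\big[\norm{\eta^i_k-a_i}^2+2\beta\ps{\eta^i_k-a_i}{H^i_k-\eta^i_k}
+\beta\norm{H^i_k-\eta^i_k}^2\big]\\
&=(1-\beta)\E\norm{\eta^i_k-a_i}^2+\beta\,\E\norm{H^i_k-a_i}^2.
\end{align*}
Thus $r_{k+1}\le(1-\beta)r_k+\beta e_k$. Let $\psi_k=w_k+4c\gamma^2r_k/\beta$.
Since $1-\beta/2\le\rho$, combining this with \eqref{eq:w} and \eqref{eq:e}
gives
\[
\psi_{k+1}\le\rho\psi_k-\gamma\big(\tfrac54-\gamma\Ltt\big)\Delta_k
+24\gamma^2\Ktt_\star(\Delta_k+\Delta_{k'})
+\gamma^2d\big(\tfrac43\Ltt+48\Ktt_\star\big).
\]
Multiply by $\rho^{n-1-k}$ and sum over $0\le k<n$. Each value of $k'$ occurs
at most $l$ times, and $\rho^{k-k'}\ge1-l\gamma\mtt/2\ge1/2$. Therefore
$\sum_k\rho^{n-1-k}\Delta_{k'}\le2l\sum_k\rho^{n-1-k}\Delta_k$. As
$\gamma(\Ltt+72l\Ktt_\star)\le1$, the terms in $\Delta$ have a non-positive
sum. We are left with
$w_n\le\psi_n\le\rho^n\psi_0+\gamma d(3\Ltt+96\Ktt_\star)/\mtt$. \qed

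\begin{remark}[Decay of the heterogeneity term]\label{rem:rate}
The factor $(1-\gamma\mtt/2)^k$ in front of the memory term cannot be replaced
by a multiple of $(1-\alpha)^k$ if the constants are to be independent of the
heterogeneity. Take $d=1$, $b=2$, $p=1$, $\alpha=1/2$, full batches, and the
local potentials $\theta^2/4\pm t\theta$, so that $\pi=\mathrm N(0,1)$. Let
$\mathscr C_i(v)$ equal $0$ or $2v$ with equal probabilities, and start from
$\theta_0=\eta^1_0=\eta^2_0=0$. Then $\E\theta_1^2\ge2\gamma^2t^2$ and
$\E[\theta_k\mid\theta_1]=(1-\gamma)^{k-1}\theta_1$. Since
$W_2(\mu_k,\pi)\ge(\E\theta_k^2)^{1/2}-1$, we obtain, for $k\ge1$,
\[
\liminf_{t\to\infty}t^{-2}W_2^2(\mu_k,\pi)\ge2\gamma^2(1-\gamma)^{2k-2}.
\]
For any fixed $\gamma\le1/4$, the right-hand side is not $\mathrm O(2^{-k})$.
\end{remark}

\end{document}
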